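# Online Ranking on Any Graph from Any Skewed Sample

Claude

*Autonomous unpublished manuscript*

## Abstract

In online feedback arc set, items arrive in adversarial order and must be inserted irrevocably into a ranking that contradicts few pairwise comparisons. When all pairs are compared, a uniform sample of rate $\lambda$ is known to give competitive ratio $\Theta(1/\lambda)$. This paper determines, up to logarithmic factors, what a sample is worth when the comparison graph is arbitrary and every item has its own sampling probability.

We turn any offline $\alpha$-approximation into an online algorithm of expected cost at most $(1+\varepsilon)\alpha\,\mathrm{OPT}+O(n\beta_\varepsilon\log^4 n)$. Here $\beta_\varepsilon$ is an explicit function of the sampling probabilities, and is at most $1/(\varepsilon\lambda)$ for a uniform sample. Conversely, for every choice of probabilities with expected sample size at most $n/4$, ratio $1+\varepsilon$ forces an additive loss of $\Omega(n\beta_\varepsilon)$. The reduction takes polynomial time and applies to every bounded pairwise objective. In particular, it gives the same characterization for correlation clustering on general graphs. We also identify a nearly optimal way to buy extra samples for each skew and budget.

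## 1 Introduction

Ranking from pairwise comparisons is commonly modeled by the Feedback Arc Set (FAS) problem: order the vertices of a directed graph so that few arcs point backward. In the online version, the vertices arrive one at a time, and the relative order of those already ranked cannot change. Even on tournaments, the best competitive ratio is $\Theta(n)$.

Chen, Im, Moseley, Xu, and Zhang (2024) proved this bound and proposed to overcome it with historical data, modeled as a random sample of the vertices that is revealed in advance. For tournaments and a uniform sample of rate $\lambda$, they obtained the optimal ratio $\Theta(1/\lambda)$. They also introduced skewed samples, in which vertex $v$ appears with a known probability $q_v$. Their algorithm adds and discards vertices until the sample is uniform.

Three issues remain. First, real comparison graphs are incomplete, while the existing analysis charges errors to directed triangles and needs a tournament. The networks in their experiments had to be completed artificially. Second, a small sample gives a large ratio, although tournaments admit an approximation scheme offline. Third, converting a skewed sample into a uniform one does not tell us how useful the skewed sample already was.

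This paper addresses all three through one question: given arbitrary comparisons and arbitrary sampling probabilities, how close can an online ranking come to an offline one?

### 1.1 Our Contributions

The answer is governed by one parameter. Sort the probabilities $\mathbb Q=(q_v)$ so that $q_1\le\dots\le q_n$. For $\varepsilon\in(0,1]$, and with $1/0=\infty$, let

$$\beta_\varepsilon(\mathbb Q):=\max_{1\le i\le n}\ \min\Big\{\,i,\ \sqrt{i/q_i},\ \frac1{\varepsilon q_i}\Big\}.$$

For a uniform sample, this equals $\min\{n,\sqrt{n/\lambda},1/(\varepsilon\lambda)\}$.

We first give a reduction from online to offline optimization (Theorem 1). With one call to an offline $\alpha$-approximation, it achieves

$$\mathbb E[\mathrm{ALG}]\le(1+\varepsilon)\,\alpha\,\mathrm{OPT}+O\big(n\,\beta_\varepsilon(\mathbb Q)\log^4n\big)$$

on every directed graph and for all $\varepsilon$ at once. Thus the dependence on the sampling rate moves out of the ratio and into a near-linear additive term.

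On tournaments with a uniform sample, we obtain ratio $1+O(\varepsilon)$ whenever $\mathrm{OPT}\ge n\log^4 n/(\varepsilon^2\lambda)$, in polynomial time for fixed $\varepsilon$. With an exact solver, the cost on any directed graph is at most $\mathrm{OPT}+\tilde O(\sqrt{n\,\mathrm{OPT}/\lambda}+n/\lambda)$, where $\tilde O$ hides powers of $\log n$.

We then show that $\beta_\varepsilon$ is the right parameter for each individual $\mathbb Q$ (Theorem 2). For uniform samples and small $\varepsilon$, the lower bound already holds on tournaments. On general graphs, at least one logarithmic factor is necessary (Theorem 3).

Finally, we consider extra sampling. Raising the smallest probabilities to a common level minimizes $\beta_\varepsilon$ within a factor of 8, for every $\mathbb Q$, budget, and $\varepsilon$ (Theorem 4). Discarding overrepresented vertices can lose a polynomial factor. Table 1 collects the main bounds.

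| Problem | Sample | Ratio | Additive upper bound | Additive lower bound |
|---|---|---|---|---|
| Tournament FAS (Chen et al. 2024) | uniform | $\Theta(1/\lambda)$ | $0$ | – |
| Tournament FAS | uniform | $1+\varepsilon$ | $\tilde O(n\beta_\varepsilon)$ | $\Omega(n\beta_\varepsilon)$ |
| General FAS | any $\mathbb Q$ | $O(\log n\log\log n)$ | $\tilde O(n\beta_1)$ | $\Omega(n\beta_1)$ |
| General correlation clustering | any $\mathbb Q$ | $O(\log n)$ | $\tilde O(n\beta_1)$ | $\Omega(n\beta_1)$ |
| Either, with an exact solver | any $\mathbb Q$ | $1+\varepsilon$ | $\tilde O(n\beta_\varepsilon)$ | $\Omega(n\beta_\varepsilon)$ |

*Table 1: All rows but the first are new. All but the last take polynomial time for fixed $\varepsilon$. The lower bounds hold under the hypotheses of Theorems 2 and 3, regardless of running time. On tournaments with very small OPT, the first row remains the better guarantee.*

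### 1.2 Related Work

Online algorithms with a sample have been studied for matching (Kaplan, Naori, and Raz 2022), network design and scheduling (Argue et al. 2022), and covering (Gupta, Kehne, and Levin 2024; Hebbar et al. 2026). The models closest to ours concern correlation clustering on complete graphs (Lattanzi et al. 2021; Davies, Moseley, and Newman 2025) and ranking in tournaments (Chen et al. 2024). Their ratios deteriorate as the sampling rate falls.

Another line of work estimates the optimum of a constraint problem from an induced sample (Goldreich, Goldwasser, and Ron 1998; Barak et al. 2011; Bernasconi et al. 2026). Bender and Krauthgamer (2026) and Bei and Wu (2026) recently obtained the optimal $\varepsilon^{-2}$ sample size for additive error $\varepsilon n^2$, for cut problems and fixed alphabets respectively. Their error bounds do not shrink with the minimum cost, and ranking uses $n$ labels.

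Bender and Krauthgamer compare a sampled and a full solution by replacing one argument of a bilinear form at a time. The proof of Lemma 5 uses the same comparison. They recover a cut from a linear program involving all vertices, whereas an online algorithm must decide for one vertex before seeing the rest.

Our training procedure uses multiplicative weights (Freund and Schapire 1999) and a random iterate, as in online-to-batch conversion (Cesa-Bianchi, Conconi, and Gentile 2004). Learning prices from a sample is familiar from online allocation (Devanur and Hayes 2009). Lemma 1 follows the use of Maurey's empirical method and chaining by Rudelson and Vershynin (2008), with an exponential inequality of the type in Bercu and Touati (2008). Its square-root Lipschitz condition is related to the optimistic rates of Srebro, Sridharan, and Tewari (2010).

## 2 Preliminaries

Throughout, $n=|V|\ge4$ and $(x)_+=\max\{x,0\}$.

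**Definition 1 (Pairwise Problem).** An instance has a vertex set $V$, a label set $[k]$, and functions $c_{uv}:[k]^2\to[0,1]$ with $c_{uv}(a,b)=c_{vu}(b,a)$ and $c_{vv}\equiv0$. For vertex weights $\xi\ge0$ and a labeling $\sigma$ of their support, let

$$\mathrm{cost}_\xi(\sigma):=\sum_{\{u,v\}}\xi_u\xi_v\,c_{uv}(\sigma_u,\sigma_v).$$

OPT is the minimum cost under unit weights. An *$\alpha$-approximation* takes polynomially bounded integer weights $\xi$ and returns a labeling whose expected cost is at most $\alpha\min_\sigma\mathrm{cost}_\xi(\sigma)$.

**Definition 2 (Online Model with a Skewed Sample).** The algorithm knows $\mathbb Q=(q_v)_{v\in V}$. A sample $S$ contains each $v$ independently with probability $q_v$. The algorithm sees the instance induced on $S$ and decides for its vertices. The other vertices then arrive in adversarial order, each revealing its costs with the vertices already seen. Each decision is irrevocable. Depending on the problem, it is a label, a place in the current ranking, or an existing or new cluster.

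**Ranking.** Let the arc weights satisfy $w_{uv}\ge0$ and $w_{uv}+w_{vu}\le1$. Take $k=n$ and

$$c_{uv}(a,b)=w_{uv}\mathbf 1[a\ge b]+w_{vu}\mathbf 1[b\ge a].$$

Sorting by label, with ties broken by arrival time, is a legal online ranking and costs no more than the labeling. Conversely, every ranking is an injective labeling of the same cost. Hence the optima agree.

Weighted FAS has a polynomial-time $O(\log n\log\log n)$-approximation (Even et al. 1998). Tournaments have a polynomial-time $(1+\varepsilon)$-approximation for every fixed $\varepsilon$ (Kenyon-Mathieu and Schudy 2007).

The latter extends to vertex weights. Replace $v$ by $\xi_v$ transitively ordered copies, rank the resulting tournament, and keep one random copy of each vertex. The enlarged optimum is at most the weighted optimum. The expected weighted cost of the output is at most the cost of the enlarged ranking.

**Correlation clustering.** Some pairs attract, some repel, and the others are unrelated. Take $k=n$, with cost $\mathbf 1[a\ne b]$ for attracting pairs and $\mathbf 1[a=b]$ for repelling pairs. The weighted problem has a polynomial-time $O(\log n)$-approximation (Demaine et al. 2006).

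The following is immediate from the definition of $\beta_\varepsilon$.

**Observation 1.** *We have $1\le\beta_\varepsilon(\mathbb Q)\le n$. Moreover, $\beta_\varepsilon(\mathbb Q)\le x$ if and only if $q_i\ge\min\{i/x^2,\,1/(\varepsilon x)\}$ for every index $i>x$.*

## 3 Online Ranking with a Skewed Sample

Section 3.1 gives the algorithm, Sections 3.2 and 3.3 analyze it, and Section 3.4 proves the lower bounds. The main result is the following.

**Theorem 1.** *Suppose a pairwise problem has an $\alpha$-approximation. There is a randomized online algorithm that calls it once, uses $\mathrm{poly}(n,k)$ further time, and satisfies*

$$\mathbb E[\mathrm{ALG}]\le(1+\varepsilon)\,\alpha\,\mathrm{OPT}+O\big(n\,\beta_\varepsilon(\mathbb Q)\log^4(nk)\big)$$

*for every instance, arrival order, $\mathbb Q$, and $\varepsilon\in(0,1]$. The hidden constant is absolute, and the algorithm is not given $\varepsilon$.*

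### 3.1 Algorithmic Framework

**Algorithmic Intuition.** One could solve the sample and give each arrival its best label against that solution. This does not control the cost between two unsampled vertices, and typically most pairs are of that kind.

We instead regard a solution as placing a *load* on each vertex-label pair $(u,b)$: the cost that $u$ would pay if it took label $b$. We learn a labeling rule whose loads barely exceed those of the reweighted sample solution. For this purpose, the pairs $(s,b)$ with $s$ sampled carry prices, which are adjusted on a second part of the sample. Uniform sampling bounds then show that the loads are also controlled at unsampled vertices.

**Splitting the Sample.** Let $T=n^2$. Put $r_v=1/\lceil2/q_v\rceil$ if $q_v\ge1/n$, so that $q_v/3\le r_v\le q_v/2$. Otherwise put $r_v=0$.

We use independent bits $I_{v,0},\dots,I_{v,T}$, where $I_{v,0}$ has mean $r_v$ and the others have mean $r_v/T$. This vector is nonzero with probability $\pi_v\le2r_v\le q_v$. For each $v\in S$, with probability $\pi_v/q_v$, draw its vector conditioned on being nonzero. Set all remaining vectors to zero. The bits have the required joint law, and only sampled vertices have nonzero bits.

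Let $\xi_v=I_{v,0}/r_v$, with $\xi_v=0$ if $r_v=0$. These weights are integers of size at most $3n$. Let $\sigma$ be the output of the offline algorithm for $\xi$.

**Notation.** Let $L=\ln(8nk)$. A *scale* is a power of two $\tau\in[1,200n)$. For a given scale, define

$$V_\tau=\{v:\tau r_v\ge10\},\qquad \Lambda=1100\,\tau L^4.$$

For $v\in V_\tau$, define

$$\eta_v=\frac1{\tau r_v}\le\frac1{10},\qquad\omega_v=(1+9\eta_v)\,\xi_v.$$

Set $\omega_v=0$ outside $V_\tau$.

A *measure* is a nonnegative vector $\mu$ indexed by $V_\tau\times[k]$, and $|\mu|$ is its total mass. Define its load and the associated bilinear form by

$$F_\mu(u,a)=\sum_{v,b}c_{uv}(a,b)\,\mu(v,b),\qquad\langle\mu,\mu'\rangle=\sum_{u,a}\mu(u,a)F_{\mu'}(u,a).$$

The form is symmetric and nondecreasing in each argument. Let $\nu$ put mass $\omega_s$ on $(s,\sigma_s)$ for each $s$ with $\omega_s>0$. Then $\langle\nu,\nu\rangle=2\,\mathrm{cost}_\omega(\sigma)$. Finally, the algorithm can compute

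$$U(\tau)=\mathrm{cost}_\omega(\sigma)+n\,|V\setminus V_\tau|+225\Lambda\,(n+|\nu|).$$

**Algorithm 1: Labeling by Learned Prices**

1. Split the sample, compute $\sigma$, and choose the scale minimizing $U(\tau)$.
2. Set $W_1(s,b)=1$ for all $s$ with $\omega_s>0$ and all $b\in[k]$.
3. For $t=1,\dots,T$:
   - Define the price measure on these pairs by
   $$g_t(s,b)=\frac{\omega_sW_t(s,b)}{1+\sum_{b'}W_t(s,b')}.$$
   - Let $a_t$ be the rule giving $v\in V_\tau$ the smallest label $a$ that minimizes $F_{g_t}(v,a)$.
   - Let $Y_t=\{v\in V_\tau:I_{v,t}=1\}$, and update
   $$W_{t+1}(s,b)=W_t(s,b)\,e^{-F_\nu(s,b)/(\tau T)}\prod_{v\in Y_t}\Big(1+(1+3\eta_v)\eta_v\,c_{sv}(b,a_t(v))\Big).$$
4. To label $v\in V_\tau$, whether sampled or arriving, draw an independent uniform $t\in[T]$ and output $a_t(v)$. Give label 1 to every other vertex.

Evaluating $a_t(v)$ requires only the costs between $v$ and $S$. Thus the algorithm is online and takes polynomial time. Its labels do not depend on the arrival order, so the adversary may even see its random choices before fixing that order.

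### 3.2 From the Sample to All Vertices

Fix a scale. In this subsection, vertex sums range over $V_\tau$ and probabilities are over $\xi$. The prices depend on the sample through an arbitrary offline algorithm, so we need bounds that hold for all measures simultaneously.

**Lemma 1.** *Fix a square matrix $M$ of dimension $d\le2nk$ with entries in $[0,1]$. For each $v$, fix a function $z_v:\mathbb R_{\ge0}^d\to\mathbb R_{\ge0}$ with $z_v(cy)=cz_v(y)$ for $c\ge0$. Suppose $z_v$ is $K_v$-Lipschitz in $\ell_\infty$, where $K_v^2\le\tau$. Let $f_v(\mu)=z_v(\sqrt{M\mu})^2$, with the root taken coordinatewise. With probability at least $1-n^{-4}$, every $\mu\in\mathbb R^d_{\ge0}$ satisfies*

$$\sum_v(1-\xi_v)f_v(\mu)\le\sum_vK_v^2\eta_v(1+\xi_v)f_v(\mu)+\Lambda|\mu|.$$

*Proof.* By homogeneity, assume $|\mu|=1$.

*An exponential bound.* For every real $x$, we have $e^{x-x^2/2}\le1+x+x^2/2$. Hence a centered random variable $X$ satisfies $\mathbb E\exp(X-X^2/2-\mathbb E[X^2]/2)\le1$. Since $\xi_v^2=\xi_v/r_v$,

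$$(1-\xi_v)^2+\mathbb E(1-\xi_v)^2\le(1+\xi_v)/r_v.$$

By independence, every fixed real vector $y$ satisfies

$$\mathbb E\exp\Big(\sum_vy_v(1-\xi_v)-\sum_v\frac{y_v^2(1+\xi_v)}{2r_v}\Big)\le1.\tag{1}$$

*Approximating $\mu$.* Let $\bar X$ average $m$ independent $[0,1]$-valued variables of mean $y$. Hoeffding's (1963) inequality bounds the tail beyond $x$ by $e^{-m\,\mathrm{KL}(x\|y)}$. The binary relative entropy satisfies $\mathrm{KL}(x\|y)\ge(\sqrt x-\sqrt y)^2$. Therefore

$$\Pr\big[|\sqrt{\bar X}-\sqrt y|>\rho\big]\le2e^{-m\rho^2}.$$

Draw $\lceil4^jL\rceil$ coordinates independently from $\mu$, and apply this bound to each row of $M$. Since $2de^{-L}<1$, some outcome has an empirical measure $\mu_j$ with

$$\|\sqrt{M\mu_j}-\sqrt{M\mu}\|_\infty\le2^{-j}.$$

As $\mu$ varies, there are at most $\exp(2\cdot4^jL^2)$ possibilities for $\mu_j$.

*Chaining.* Let $J=\lceil\log_2n\rceil\le2L$, and write $\zeta_v=\sqrt{f_v(\mu)}\le K_v$. Put $\zeta_{v,0}=0$ and, for $j\ge1$,

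$$\zeta_{v,j}=\big(z_v(\sqrt{M\mu_j})-K_v2^{-j}\big)_+.$$

For all $j\ge0$, we have $0\le\zeta_v-\zeta_{v,j}\le2K_v2^{-j}$. So the increments $x_{v,j}=\zeta_{v,j}^2-\zeta_{v,j-1}^2$ obey

$$x_{v,j}^2\le64\cdot4^{-j}K_v^2f_v(\mu).\tag{2}$$

The vector $(x_{v,j})_v$ is determined by $(\mu_{j-1},\mu_j)$, so it has at most $\exp(4\cdot4^jL^2)$ possible values. Apply (1) to each of them with $y_v=4^jx_{v,j}/(32J\tau)$. By Markov's inequality and a union bound, all the exponents are at most $8\cdot4^jL^2$, except with probability $\exp(-4\cdot4^jL^2)$. These failure probabilities sum to at most $n^{-4}$.

Outside the failure events, (2) gives, for every $\mu$ and $1\le j\le J$,

$$\sum_v(1-\xi_v)x_{v,j}\le\frac1J\sum_vK_v^2\eta_v(1+\xi_v)f_v(\mu)+256J\tau L^2.$$

Sum over $j$. The remainders satisfy $0\le\zeta_v^2-\zeta_{v,J}^2\le4K_v^2/n$, so they contribute at most $4\tau$. Finally, $256J^2\tau L^2+4\tau\le\Lambda$. ∎

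We apply Lemma 1 twice. The first application concerns the cost of responding to prices.

**Lemma 2.** *Let $\varphi_g(v)=\min_aF_g(v,a)$. With probability at least $1-n^{-4}$, every measure $g$ satisfies*

$$\sum_v(1+3\eta_v)\varphi_g(v)\le\sum_v\omega_v\varphi_g(v)+\Lambda|g|.$$

*Proof.* Let $M$ be the matrix with $Mg=F_g$. Take $K_v^2=1+6\eta_v$ and $z_v(y)=K_v\min_ay_{v,a}$, so that $f_v=K_v^2\varphi_g(v)$. We have $K_v^2\le1.6\le\tau$ for $v\in V_\tau$. Apply Lemma 1 and use

$$K_v^2(1-K_v^2\eta_v)\ge1+3\eta_v,\qquad K_v^2(1+K_v^2\eta_v)\le1+9\eta_v.\qquad∎$$

The second shows that small overloads on the sample imply small overloads overall.

**Lemma 3.** *With probability at least $1-n^{-4}$, all measures $\mu,\mu'$ satisfy*

$$\sum_u\max_b\big(F_\mu(u,b)-(1+\eta_u)F_{\mu'}(u,b)\big)_+\le24\sum_u\xi_u\max_b\big(F_\mu(u,b)-F_{\mu'}(u,b)\big)_++400\Lambda(|\mu|+|\mu'|).$$

*Proof.* For $x,y\ge0$ and $0<\eta\le1$, put $D=(x-y)_+$ and

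$$h_\eta(x,y)=\min\{\sqrt{xD},\ D/\sqrt\eta\}.$$

On the cone $0\le D\le x$, this equals $D/\sqrt\eta$ when $D\le\eta x$, and $\sqrt{xD}$ otherwise. On both pieces, its partial derivatives in $x$ and $D$ are bounded by $1/2$ and $1/\sqrt\eta$, respectively. Thus $h_\eta$ is $3/\sqrt\eta$-Lipschitz in $(x,y)$ for $\ell_\infty$. It is also homogeneous. We claim that

$$\tfrac18\big(x^2-(1+\eta)y^2\big)_+\le h_\eta(x,y)^2\le(x^2-y^2)_+.\tag{3}$$

The upper bound follows from $xD\le(x^2-y^2)_+$. For the lower bound, suppose $x^2>(1+\eta)y^2$. Then $xD\ge(x^2-y^2)/2\ge\eta x^2/4$. Hence $D^2/\eta\ge xD/4$, which gives $h_\eta^2\ge(x^2-y^2)/8$.

Apply Lemma 1 to the block matrix mapping $(\mu,\mu')$ to $(F_\mu,F_{\mu'})$, with

$$z_u=\tfrac15\max_bh_{\eta_u}\big(\sqrt{F_\mu(u,b)},\sqrt{F_{\mu'}(u,b)}\big),\qquad K_u^2=\frac9{25\eta_u}\le\tau.$$

Since $K_u^2\eta_u\le1/2$, we get $\sum_uf_u\le3\sum_u\xi_uf_u+2\Lambda(|\mu|+|\mu'|)$. Multiply by 200 and use (3). ∎

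### 3.3 Cost of the Algorithm

Call $\xi$ *good* if the conclusions of Lemmas 2 and 3 hold at every scale. In the next two lemmas, we condition on a good $\xi$ and on $\sigma$. This fixes $\tau$ and leaves the law of $Y_1,\dots,Y_T$ unchanged.

Let $p(v,a)$ be the fraction of rounds with $a_t(v)=a$. Define

$$\mu(v,a)=(1+\eta_v)p(v,a),\qquad\psi(s)=\max_b\big(F_\mu(s,b)-F_\nu(s,b)\big)_+.$$

**Lemma 4.** $\mathbb E\sum_s\omega_s\psi(s)\le2\Lambda|\nu|$.

*Proof.* Let $\mu_t$ and $\tilde\mu_t$ put mass $1+\eta_v$ and $1+3\eta_v$, respectively, on $(v,a_t(v))$ for every $v\in V_\tau$. Both are determined before $Y_t$ is drawn, and $\mu$ is the average of the $\mu_t$. Write $\mathbb E_t$ for expectation given $Y_1,\dots,Y_{t-1}$.

*The weights stay small.* Let $\Phi_t=\sum_s\omega_s\ln(1+\sum_bW_t(s,b))$. Independence and $r_v\eta_v=1/\tau$ give

$$\mathbb E_tW_{t+1}(s,b)\le W_t(s,b)\,e^{d_t(s,b)},\qquad d_t=\frac{F_{\tilde\mu_t}-F_\nu}{\tau T}.$$

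Both $|\tilde\mu_t|$ and $|\nu|$ are at most $n\tau$. Hence $|d_t|\le1/n$ and $e^{d_t}-1\le d_t+1/T$. By Jensen's inequality, $\ln(1+x)\le x$, and $|g_t|\le|\nu|$,

$$\mathbb E_t\Phi_{t+1}-\Phi_t\le\sum_{s,b}g_t(s,b)\big(e^{d_t(s,b)}-1\big)\le\frac{\langle g_t,\tilde\mu_t\rangle-\langle g_t,\nu\rangle}{\tau T}+\frac{|\nu|}T.$$

The label $a_t(v)$ attains $\varphi_{g_t}(v)$, and $\sigma_v$ cannot do better. So Lemma 2 gives

$$\langle g_t,\tilde\mu_t\rangle=\sum_v(1+3\eta_v)\varphi_{g_t}(v)\le\langle g_t,\nu\rangle+\Lambda|\nu|.$$

Summing over the rounds yields

$$\mathbb E\Phi_{T+1}\le|\nu|\big(\ln(1+k)+\Lambda/\tau+1\big).\tag{4}$$

*Small weights imply small overloads.* Fix $(s,b)$ and $t$. Write $c=c_{sv}(b,a_t(v))$ and $y_v=(1+3\eta_v)\eta_vc$. Since $\eta_v\le1/10$, we have $y_v/(1+y_v)\ge(1+\eta_v)\eta_vc$. Therefore

$$\mathbb E_t\prod_{v\in Y_t}\frac1{1+y_v}=\prod_{v\in V_\tau}\Big(1-\frac{r_v}T\cdot\frac{y_v}{1+y_v}\Big)\le e^{-F_{\mu_t}(s,b)/(\tau T)}.$$

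Applying this round by round shows that

$$Z(s,b):=\frac{e^{(F_\mu(s,b)-F_\nu(s,b))/\tau}}{W_{T+1}(s,b)}$$

has expectation at most 1. Moreover,

$$e^{\psi(s)/\tau}\le\Big(1+\sum_bZ(s,b)\Big)\Big(1+\sum_bW_{T+1}(s,b)\Big).$$

Take logarithms and sum with weights $\omega_s$. Jensen's inequality and (4) give

$$\mathbb E\sum_s\omega_s\psi(s)\le|\nu|\big(\Lambda+2\tau\ln(1+k)+\tau\big)\le2\Lambda|\nu|.\qquad∎$$

**Lemma 5.** *For good $\xi$, we have $\mathbb E[\mathrm{ALG}\mid\xi,\sigma]\le U(\tau)$.*

*Proof.* Pairs not contained in $V_\tau$ cost at most $n|V\setminus V_\tau|$. Given the training, the labels are independent, so the other pairs have expected cost $\langle p,p\rangle/2$.

We replace the two arguments by $\nu$ in turn. Each $p(u,\cdot)$ is a probability distribution, so Lemma 3 and $\xi_s\le\omega_s$ on $V_\tau$ give

$$\langle p,p\rangle\le\langle p,\mu\rangle\le\sum_{u,a}p(u,a)(1+\eta_u)F_\nu(u,a)+24\sum_s\omega_s\psi(s)+400\Lambda(|\mu|+|\nu|).$$

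The first term on the right is

$$\langle\mu,\nu\rangle=\sum_s\omega_sF_\mu(s,\sigma_s)\le\langle\nu,\nu\rangle+\sum_s\omega_s\psi(s).$$

By Lemma 4 and $|\mu|\le1.1n$, we conclude that $\mathbb E\langle p,p\rangle\le2\,\mathrm{cost}_\omega(\sigma)+450\Lambda(n+|\nu|)$. ∎

*Proof of Theorem 1.* The vector $\xi$ fails to be good with probability $O(n^{-4}\log n)$, and every labeling costs at most $n^2$. The algorithm minimizes $U\ge0$, so Lemma 5 gives $\mathbb E[\mathrm{ALG}]\le\mathbb E\,U(\tau)+O(1)$ for every fixed scale $\tau$.

Fix $\varepsilon$, write $\beta=\beta_\varepsilon(\mathbb Q)$, and take the scale $\tau\in[100\beta,200\beta)$. By Observation 1, every $i>\beta$ has $q_i\ge1/\beta\ge1/n$. Hence

$$\frac1{\tau r_i}\le\frac3{100\beta q_i}\le\frac3{100}.\tag{5}$$

Thus $|V\setminus V_\tau|\le\beta$. Since $\mathbb E|\nu|\le2n$, the last two terms of $U(\tau)$ have expectation $O(n\beta L^4)$.

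For the first term, let $H=\{i\in V_\tau:\eta_i>\varepsilon/28\}$. Every $i\in H$ satisfies $\eta_i\le\beta/i$. This is clear for $i\le\beta$. For $i>\beta$, inequality (5) rules out $q_i\ge1/(\varepsilon\beta)$. Observation 1 then gives $q_i\ge i/\beta^2$, and (5) proves the claim.

Since $(1+9\eta_u)(1+9\eta_v)\le1+14\eta_u+14\eta_v$,

$$\mathrm{cost}_\omega(\sigma)\le(1+\varepsilon)\,\mathrm{cost}_\xi(\sigma)+14\sum_{v\in H}\eta_v\xi_v\sum_{u\ne v}\xi_u.$$

The last term has expectation at most $14n\beta(1+\ln n)$. Finally, if $\sigma^*$ is an optimal labeling of $V$, then

$$\mathbb E\,\mathrm{cost}_\xi(\sigma)\le\alpha\,\mathbb E\,\mathrm{cost}_\xi(\sigma^*)\le\alpha\,\mathrm{OPT}.\qquad∎$$

**Remark.** The theorem also holds for a uniform sample of exactly $\lambda n$ vertices. Draw $m\sim\mathrm{Bin}(n,\lambda/2)$ and keep $m$ random sampled vertices. This simulates independent sampling unless $m>\lambda n$. That event adds at most $n^2e^{-\lambda n/6}=O(n\min\{n,1/\lambda\})$ to the expected cost.

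### 3.4 Hardness Results

The next theorem applies, in particular, whenever the expected sample size is at most $n/4$.

**Theorem 2.** *Fix any $\mathbb Q$ in which at least half the entries are at most $1/2$, and any $\varepsilon\in(0,1]$. Suppose a randomized online algorithm satisfies $\mathbb E[\mathrm{ALG}]\le(1+\varepsilon)\mathrm{OPT}+\Gamma$ for FAS on all unweighted directed graphs on $V$. Then $\Gamma=\Omega(n\beta_\varepsilon(\mathbb Q))$. With any finite ratio in place of $1+\varepsilon$, we have $\Gamma=\Omega(n\beta_1(\mathbb Q))$. Both statements also hold for correlation clustering.*

**Theorem 3.** *Suppose $q_v=\lambda\le1/2$ for all $v$, and $\lambda n\ge1100$.*

*(a) There is a constant $\varepsilon_0>0$ such that, for $\varepsilon\le\varepsilon_0$, the bound $\Gamma=\Omega(n\beta_\varepsilon(\mathbb Q))$ holds even if the input must be a tournament.*

*(b) Every online algorithm has expected cost $\Omega(\frac n\lambda\log(\lambda n))$ on some acyclic graph.*

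Our instances force the algorithm to guess the majority opinion of a set of *voters* that arrives last. We first bound the loss from this guess.

**Lemma 6.** *There is a constant $\kappa>0$ with the following property. Suppose $N$ voters are sampled independently, each with probability at most $\lambda\le1/2$, where $\lambda N\ge256$. There is a distribution of signs $\pm1$ for the voters, with sum $D$, such that*

$$\mathbb E\big[c_+\cdot(D)_++c_-\cdot(-D)_+\big]\ge\kappa\,m\sqrt{N/\lambda}$$

*whenever $c_+,c_-\ge0$ satisfy $c_++c_-\ge m$ and depend only on the sampled voters, their signs, and independent randomness.*

*Proof.* Put $\gamma=8/\sqrt{\lambda N}\le1/2$. Draw a uniform sign $\theta$, and give the voters independent signs of mean $\theta\gamma$. Let $s$ be the number of sampled voters and $D'$ the sum of their signs. Consider the event

$$\mathcal E=\{s\le3\lambda N/2,\ \ |D'|\le2\sqrt{\lambda N}\}.$$

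Under the reference law $P_0$ with unbiased signs, Chebyshev's inequality gives $P_0(\mathcal E)\ge1-4/(\lambda N)-1/4\ge1/2$.

Fix $\theta$ and an observation in $\mathcal E$. Since $\ln(1+x)\ge x-x^2$ for $|x|\le1/2$, its likelihood relative to $P_0$ is at least $\exp(-\gamma|D'|-\gamma^2s)\ge e^{-112}$. The conditional mean of $\theta D$ is

$$\theta D'+\gamma(N-s)\ge-2\sqrt{\lambda N}+\gamma N/4\ge\sqrt{N/\lambda}.$$

The conditional mean of $(\theta D)_+$ is no smaller. Averaging over $\theta$, the expectation in the lemma is at least

$$\tfrac12e^{-112}\sqrt{N/\lambda}\ \mathbb E_{P_0}\big[(c_++c_-)\mathbf 1_{\mathcal E}\big].$$

Thus $\kappa=e^{-112}/4$ suffices. ∎

*Proof of Theorem 2.* Take an index attaining $\beta_\varepsilon(\mathbb Q)$, and let $i$ be its minimum with $\lfloor n/2\rfloor$. Put $\lambda=\max\{q_i,1/n\}\le1/2$. Then

$$\beta':=\min\{i,\sqrt{i/\lambda},1/(\varepsilon\lambda)\}\ge\beta_\varepsilon(\mathbb Q)/3.$$

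*The instance.* The voters are the $N\le i$ vertices with the smallest probabilities. Choose disjoint sets $A,B$ of $m=\lfloor n/4\rfloor$ other vertices each. A positive voter has arcs from all of $A$ and to all of $B$. A negative voter has the reverse arcs. There are no other arcs, and the unsampled voters arrive last.

Once $A\cup B$ is ordered, let $c_+$ and $c_-$ be the least costs of inserting a positive and a negative voter. To see that $c_++c_-\ge m$, insert a positive voter $y$ and a negative voter $y'$ optimally. If $y$ precedes $y'$, each path $y'\to a\to y$ with $a\in A$ has a backward arc. Otherwise, each path $y\to b\to y'$ with $b\in B$ has one.

Let $N_+$ and $N_-$ count the signs, and let $D=N_+-N_-$. Satisfying the majority leaves cost $m$ per minority voter, so $\mathrm{OPT}\le m\min\{N_+,N_-\}\le mN/2$. Since $\mathrm{ALG}\ge N_+c_++N_-c_-$,

$$\mathrm{ALG}-\mathrm{OPT}\ge c_+\cdot(D)_++c_-\cdot(-D)_+.\tag{6}$$

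For correlation clustering, every voter attracts $A$. Positive voters attract $B$, and negative voters repel it. If $y,y'$ are in different clusters, every vertex of $A$ disagrees with one of them. If they share a cluster, every vertex of $B$ does. So again $c_++c_-\ge m$. A single cluster costs $mN_-$, and splitting off $B$ costs $mN_+$. The bound on OPT and (6) therefore hold here too.

*Unanimous voters.* Take $N=\min\{i,\lfloor1/\lambda\rfloor\}$, and give all voters one common random sign. Then $\mathrm{OPT}=0$. With probability at least $(1-\lambda)^{1/\lambda}\ge1/4$, no voter is sampled, and the sign is independent of $c_\pm$. Hence

$$\Gamma\ge mN/8=\Omega(n\min\{i,1/\lambda\}).\tag{7}$$

This holds for any finite ratio. Choosing $i$ for $\varepsilon=1$ proves the statement about $\beta_1$.

*A narrow majority.* Now take $N=\min\{i,\lfloor\kappa^2/(\varepsilon^2\lambda)\rfloor\}$. If $\lambda N<256$, then $i=O(1/\lambda)$ or $\varepsilon=\Omega(1)$. In both cases $\beta'=O(\min\{i,1/\lambda\})$, and (7) suffices. Otherwise, Lemma 6 and (6) give

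$$\Gamma\ge\kappa m\sqrt{N/\lambda}-\frac{\varepsilon mN}2\ge\frac\kappa2m\sqrt{N/\lambda}=\Omega(n\beta').\qquad∎$$

*Proof of Theorem 3.* (a) Let $\varepsilon_0=\kappa/300$ and $N=\min\{\lfloor n/4\rfloor,\lfloor\kappa^2/(256\varepsilon^2\lambda)\rfloor\}$, so that $\lambda N\ge256$. Form $\lfloor n/(4N)\rfloor$ blocks of $4N$ vertices. Orient all other pairs according to a fixed order of the blocks and leftover vertices.

Each block consists of three sets $A_0,B_0,X$ of size $N$, and $N$ voters. Draw the signs from Lemma 6, independently across blocks. Add the positive voters to $A_0$ and the negative voters to $B_0$, obtaining sets $A,B$ of sizes $a,b\in[N,2N]$. Direct all arcs as $A\to B\to X\to A$, and orient each of the three sets by a fixed vertex order. The block has optimum at most $N\min\{a,b\}\le2N^2$. All unsampled voters arrive last.

Let $f_1,f_2,f_3$ be the final fractions of backward arcs in $A\to B$, $B\to X$, and $X\to A$. Define $f'_1,f'_2,f'_3$ in the same way for $A_0,B_0,X$. Averaging over directed triangles shows that each triple sums to at least 1. Also $f_j\ge f'_j/4$.

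If $D=a-b\ge0$, the algorithm's cost in the block exceeds $Nb$ by at least

$$Nb(f_1+f_2+f_3-1)+b(a-N)f_1+N(a-b)f_3\ \ge\ \tfrac N4(f'_1+f'_3)\,D.$$

The case $D<0$ is symmetric. Thus (6) holds in the block with $c_+=\frac N4(f'_1+f'_3)$ and $c_-=\frac N4(f'_1+f'_2)$. These numbers sum to at least $N/4$ and are fixed before any unsampled voter arrives. By Lemma 6, each block contributes at least

$$\frac{\kappa N}4\sqrt{N/\lambda}-2\varepsilon N^2\ge\frac{\kappa N}8\sqrt{N/\lambda}$$

to $\mathbb E[\mathrm{ALG}-(1+\varepsilon)\mathrm{OPT}]$. The total is $\Omega(n\sqrt{N/\lambda})=\Omega(n\beta_\varepsilon)$.

(b) Let $h=\lfloor1/\lambda\rfloor$, and let $d$ be the largest integer with $2^{d+1}h\le n$. Place $h$ vertices at each node of a complete binary tree of depth $d$, leaving the others isolated. The vertices at an internal node $x$ are voters sharing one random sign, independent across nodes. Their arcs are as in Theorem 2, with $A,B$ the leaf vertices below the two children of $x$. Let $m_x=|A|=|B|$.

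The graph is acyclic: recursively list one child's subtree, then the voters, then the other subtree. Let the leaf vertices arrive first. As in (7), the voters at $x$ incur expected cost at least $hm_x/8$. Since $\sum_xm_x=d\,2^{d-1}h$, the total is $\Omega(\frac n\lambda\log(\lambda n))$. ∎

## 4 Extra Sampling Model

Suppose the algorithm may buy $\Delta$ additional samples in expectation. We consider independent plans, as in Chen et al. (2024). A *plan* is a vector $\mathbb Q'$ with $q_v\le q'_v\le1$ and $\sum_v(q'_v-q_v)\le\Delta$. It is carried out by adding each unsampled $v$ with probability $(q'_v-q_v)/(1-q_v)$.

The *leveling plan* $\mathbb Q^*$ has $q_v^*=\max\{q_v,\ell\}$, where $\ell\le1$ is the highest affordable level. This is the oversampling rule of Chen et al. without their undersampling step.

**Theorem 4.** *For every $\mathbb Q$, budget $\Delta$, plan $\mathbb Q'$, and $\varepsilon\in(0,1]$, we have $\beta_\varepsilon(\mathbb Q^*)\le8\beta_\varepsilon(\mathbb Q')$.*

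*Proof.* Put $\beta=\beta_\varepsilon(\mathbb Q')$ and $P(j)=\min\{j/\beta^2,1/(\varepsilon\beta)\}$. By Observation 1, it suffices to show that $q_j^*\ge P(j)/8$ for all $j>2\beta$. Let $i>2\beta$ be the largest index with $q_i<P(i)/4$. If there is none, we are done.

By Observation 1, at most $\lfloor i/2\rfloor$ entries of $\mathbb Q'$ lie below $P(\lfloor i/2\rfloor+1)$, which is at least $P(i)/2$. Thus $\mathbb Q'$ raises at least half of the first $i$ entries by at least $P(i)/4$. It follows that $\Delta\ge iP(i)/8$.

Every $j>i$ already has $q_j\ge P(j)/4\ge P(i)/4$. Leveling to $P(i)/8$ therefore costs at most $iP(i)/8\le\Delta$. Hence $\ell\ge P(i)/8\ge P(j)/8$ for all $j\le i$. ∎

Suppose $\sum_vq_v+\Delta\le n/4$. By Theorems 1, 2, and 4, leveling followed by Algorithm 1 with an exact solver has an additive loss within $O(\log^4n)$ of that of any plan and any online algorithm of ratio $1+\varepsilon$.

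**Remark.** Keeping the overrepresented vertices matters. Suppose $\sqrt n$ entries of $\mathbb Q$ equal $n^{-1/2}$ and the rest equal $1/4$. For $\varepsilon=n^{-1/2}$, we have $\beta_\varepsilon(\mathbb Q)=O(\sqrt n)$. Undersampling to the uniform rate $n^{-1/2}$ raises this parameter to $n^{3/4}$.

## 5 Conclusion

With a sample, online algorithms for pairwise problems attain the offline approximation ratio up to a factor $1+\varepsilon$ and an additive term. For ranking and correlation clustering on general graphs, we determined that term up to logarithmic factors for each sampling distribution covered by Theorem 2.

The exact power of the logarithm remains open. For ranking with a uniform sample, it lies between 1 and 4. Our analysis also assumes independent sampling with known probabilities, and correlated samples may require a different parameter.
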